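# EXACT CRITERIA FOR EXPONENTIAL EXTINCTION AND STABILITY IN GAME DYNAMICS UNDER RANDOM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic imitation dynamics and, more generally, the stochastic exponential dynamics of Cauvin (2023), with Lipschitz coefficients and finitely many populations and actions. Domination is known to be sufficient for extinction in these models, and strict equilibrium for stability. We give weaker conditions, which apply to arbitrary closed sets. They are also necessary when the noise is nondegenerate and convergence is required to be exponential, both in speed and in probability.

The conditions are expressed through a differential inclusion for the logarithms of the population shares. This inclusion determines a smallest exponentially attracting set, and every point of that set is approached at time $t$ with probability $e^{-o(t)}$. We obtain the same characterizations for the worst case over all adapted noises of bounded intensity. For affine payoffs, the worst-case survivors are exactly the best replies to the global attractor of the best-response dynamics.

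## 1 INTRODUCTION

A basic test for a model of evolution or learning is whether it discards bad strategies and retains good ones. Under random shocks, this is usually verified by finding a comparison of payoffs that keeps the same sign over a whole region. Cauvin (2023) does so for a wide class of stochastic dynamics. Strategies dominated in a perturbed game become extinct (Theorem 4.1.2 there), strict equilibria of that game are stable (Theorem 5.1.5), and both facts are placed in the framework of variationally aligned sets (Theorem 7.3.2).

These conditions are only sufficient. A strategy may vanish even though it is a best reply in part of the state space, because the process does not stay in that part. This leads to the question addressed here:

*Exactly which strategies are eliminated, and exactly which sets are stable, at an exponential rate?*

### 1.1 RELATED WORKS

For the stochastic replicator dynamics, elimination of dominated strategies and stability of strict equilibria were studied by Cabrales (2000), Imhof (2005), Hofbauer and Imhof (2009), Mertikopoulos and Moustakas (2010), and Mertikopoulos and Viossat (2016).

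The closest characterization is due to Cauvin, Legacci and Mertikopoulos (2025). Under stochastic regularized learning in a normal-form game, a face is stochastically asymptotically stable if and only if it is closed under better replies. They point out that this fails for imitation and for aggregate shocks. For unions of faces, Abbadi, Laraki and Mertikopoulos (2026) show that closedness under better replies is insufficient even without noise, and they give a sufficient condition.

A second line of work averages growth rates against stationary laws on the boundary. It provides sufficient conditions for extinction in any dimension (Benaïm, Hofbauer and Sandholm, 2008; Hening and Nguyen, 2018; Földes and Stacy, 2024). Bakhtin, Raquépas and Young (2025) give a complete classification in dimensions one and two under hyperbolicity assumptions.

Our proofs borrow several ideas:

- The link between the replicator and best-response dynamics is due to Hofbauer, Sorin and Viossat (2009). Bravo and Mertikopoulos (2017) extended it to noisy learning in two-player games.
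- Face-by-face fluid limits come from random walks in an orthant (Fayolle, Malyshev and Menshikov, 1995).
- Passing from local to global estimates is standard in large deviations with discontinuous statistics (Dupuis and Ellis, 1995; Ignatiouk-Robert, 2005).
- Our test functions are in the spirit of Donsker and Varadhan (1975), and our feedback coupling is in the spirit of Hairer, Mattingly and Scheutzow (2011).

### 1.2 OUTLINE

Section 2 attaches a set of velocities to each face, and hence a differential inclusion to the dynamics. Section 3 characterizes the exponentially attracting sets (Theorem 3.2), and Section 4 the exponentially stable ones (Theorem 4.2). The proofs of both theorems are given in Section 5. Section 6 lists what remains open.

CONTRIBUTIONS. To our knowledge, these are the first necessary and sufficient criteria for these properties that cover arbitrary closed sets, in any dimension, with nonlinear payoffs and no hyperbolicity assumption. Sufficiency allows degenerate noise. Necessity requires either a nondegenerate noise or a worst case over adapted noises. We do not characterize almost sure convergence without a rate.

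### 1.3 NOTATION AND TERMINOLOGY

Population $k$ has a finite action set $\mathcal A_k$. We write $\mathcal A$ for the disjoint union of these sets, $A=|\mathcal A|$, and $\mathcal X=\prod_k\Delta(\mathcal A_k)\subset\mathbb R^{\mathcal A}$. Norms are Euclidean for vectors and Frobenius for matrices.

A face $F$ of $\mathcal X$ is identified with the set of actions it uses, and $F_k=F\cap\mathcal A_k$. Let $\mathcal Y_F=\operatorname{span}(F-F)$, and let $\pi_F$ be the orthogonal projection onto it. The logit map of $F$ is

$$\Lambda_F(y)_\alpha=\frac{e^{y_\alpha}}{\sum_{\beta\in F_k}e^{y_\beta}}\quad(\alpha\in F_k),\qquad \Lambda_F(y)_\alpha=0\quad(\alpha\notin F).$$

It is $1$-Lipschitz, depends only on $\pi_Fy$, and maps $\mathcal Y_F$ onto the relative interior of $F$. We drop the index when $F=\mathcal X$.

The *gap* of $\alpha\in\mathcal A_k$ is $g_\alpha(y)=\max_{\beta\in\mathcal A_k}y_\beta-y_\alpha$. The actions with zero gap form the face $F(y)=\arg\max_{x\in\mathcal X}\langle y,x\rangle$. We have

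$$A^{-1}e^{-g_\alpha(y)}\le\Lambda(y)_\alpha\le e^{-g_\alpha(y)},\qquad |\Lambda(y)-\Lambda_F(y)|\le2Ae^{-r}\ \text{ if } g_\beta(y)\ge r\text{ for all }\beta\notin F.\tag{1.1}$$

For a nonempty union of faces $S\ne\mathcal X$, let $\rho_S(y)$ be the least $r\ge0$ such that the face $\{\alpha:g_\alpha(y)\le r\}$ is not contained in $S$. Like the gaps, $\rho_S$ is positively homogeneous and $2$-Lipschitz. It is positive exactly when $F(y)\subseteq S$. By (1.1),

$$A^{-1}e^{-\rho_S(y)}\le\operatorname{dist}(\Lambda(y),S)\le2Ae^{-\rho_S(y)}.\tag{1.2}$$

## 2 STOCHASTIC EXPONENTIAL DYNAMICS

This section rewrites the dynamics in logarithmic coordinates and defines the paths that describe them over long horizons.

### 2.1 A GENERAL FRAMEWORK

The stochastic exponential dynamics of Cauvin (2023) are

$$dX_\alpha=X_\alpha\hat L_\alpha(X)\,dt+X_\alpha\sigma_\alpha^T(X)\,dW_\alpha.\tag{SED}$$

The coefficients are Lipschitz and preserve $\mathcal X$, and the Brownian motions may be correlated. Let $\tilde L_\alpha(X)$ be the drift of $\log X_\alpha$. For imitation dynamics, $\tilde L$ is the perturbed payoff $\tilde v$ of that work. For an interior solution, the *score* $Y=\pi\log X\in\mathcal Y$ satisfies

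$$dY=v(X)\,dt+\Sigma(t)\,dW,\qquad X=\Lambda(Y).\tag{2.1}$$

Here $v=\pi\tilde L$, the process $W$ is a standard Brownian motion of some dimension $d\ge\dim\mathcal Y$, and $\Sigma(t)$ is a Lipschitz function of $X(t)$.

From now on $v:\mathcal X\to\mathcal Y$ is any Lipschitz field, and $V=\max|v|$. A *noise class* assigns to each state $x$ a set $\mathfrak S(x)$ of linear maps $\mathbb R^d\to\mathcal Y$. We consider two kinds.

1. **Fixed classes.** Here $\mathfrak S(x)=\{\Sigma(x)\}$ with $\Sigma$ Lipschitz, as in (SED). The class is *nondegenerate* if every $\Sigma(x)$ is onto $\mathcal Y$.
2. **The classes $\mathsf B_\sigma$, for $0<\sigma\le\infty$.** Here $\mathfrak S(x)=\{\Sigma:|\Sigma|\le\sigma\}$.

An *orbit* is a solution of (2.1), on some filtered probability space, where $\Sigma(t)\in\mathfrak S(X(t))$ is bounded and progressively measurable. Initial conditions are deterministic unless stated otherwise. For a fixed class, the law of an orbit is determined by its starting point.

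The *level* of an orbit is a number $\sigma>0$ bounding $|\Sigma(t)|$. We fix it once and for all in the case of a fixed class, and it equals $\sigma$ for $\mathsf B_\sigma$ with $\sigma<\infty$. For $\mathsf B_\infty$, it is any finite bound. A class is *regular* if it is a nondegenerate fixed class or one of the $\mathsf B_\sigma$.

**Example 2.1.** In the single-population stochastic imitation dynamics, the noise of $\langle z,Y\rangle$ for $z\in\mathcal Y$ is

$$\sum_{\alpha,\beta}\sigma_{\alpha\beta}(x)(x_\alpha z_\beta-x_\beta z_\alpha)\,dW_{\alpha\beta}.$$

The factors in parentheses all vanish only if $z=0$. The class is therefore nondegenerate if the $\sigma_{\alpha\beta}$ never vanish and the $W_{\alpha\beta}$ have a nonsingular correlation matrix.

For payoff shocks, aggregate shocks and exponential learning, the noise is $\sum_\alpha z_\alpha\sigma_\alpha\,dW_\alpha$ with independent $W_\alpha$. It suffices there that the $\sigma_\alpha$ never vanish. ♦

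### 2.2 FLUID PATHS

A *test* on a face $F$ is a pair $(z,\varphi)$, where $z\in\mathbb R^{\mathcal A}$ and $\varphi\in C^2(\mathcal Y_F)$ has bounded gradient and Hessian. We extend $\varphi$ to $\mathcal Y$ as $\varphi\circ\pi_F$, and set

$$\mathcal L_F\varphi(y,\Sigma)=\langle v(\Lambda_F(y)),\nabla\varphi(y)\rangle+\tfrac12\operatorname{tr}\big(\Sigma^T\nabla^2\varphi(y)\Sigma\big),$$

$$H_F(z,\varphi)=\sup\big\{\langle v(\Lambda_F(y)),z\rangle+\mathcal L_F\varphi(y,\Sigma):\ y\in\mathcal Y_F,\ \Sigma\in\mathfrak S(\Lambda_F(y))\big\}.$$

**Definition 2.2.** The set of *sliding velocities* of $F$ is

$$K(F)=\{u\in\mathcal Y:\langle u,z\rangle\le H_F(z,\varphi)\text{ for every test }(z,\varphi)\text{ on }F\}.$$

A *fluid path* is a Lipschitz map $y:[0,T]\to\mathcal Y$ such that

$$\dot y(t)\in K\big(F(y(t))\big)\quad\text{for almost every }t.\tag{F}$$

Unless stated otherwise, $T=1$.

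The set $K(F)$ is compact and convex, and it may be empty. Taking $\varphi=0$ shows that $K(F)\subseteq\operatorname{conv}v(F)$. Taking $z\in\mathcal Y_F$ and $\varphi=-\langle z,\cdot\rangle$ shows that $\pi_Fu=0$ on $K(F)$. For a vertex, $K(\{x\})=\{v(x)\}$.

For $\mathsf B_\infty$, only concave $\varphi$ give a finite $H_F$, and for these the trace term can be dropped. In that case $K(F)$ depends on $v$ alone.

Fluid paths are $V$-Lipschitz, and (F) is invariant under the scaling $y\mapsto y(\lambda\,\cdot)/\lambda$. We also record a property of any Lipschitz path. A nonnegative function has zero derivative wherever it vanishes and is differentiable. Hence, for almost every $t$, with $F=F(y(t))$ and $u=\dot y(t)$,

$$\pi_Fu=0,\qquad \frac{d}{dt}g_\beta(y(t))=u_\alpha-u_\beta\quad(\alpha\in F_k,\ \beta\in\mathcal A_k).\tag{2.2}$$

We will use twice the following minimax theorem (Fan, 1953). Let $G$ be a real function on $\mathcal K\times\mathcal W$, where $\mathcal K$ is compact and convex and $\mathcal W$ is convex. If $G$ is affine in each variable and continuous in the first, then $\sup_{\mathcal K}\inf_{\mathcal W}G=\inf_{\mathcal W}\sup_{\mathcal K}G$.

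The next lemma relates fluid paths to the usual invasion rates.

**Lemma 2.3.** *Consider the fixed class given by* (SED), *and let $z\in\mathbb R^{\mathcal A}$. Along every fluid path, for almost every $t$,*

$$\frac d{dt}\langle z,g(y(t))\rangle\ge-\max_\mu\int\langle z,\tilde L\rangle\,d\mu,$$

*where $\mu$ ranges over the stationary laws of* (SED) *on $F(y(t))$.*

*Proof.* Fix $F$, and let $s_k=\sum_{\alpha\in\mathcal A_k}z_\alpha$. Let $b_k$ be the barycenter of $\Delta(F_k)$, and put

$$z'=z-\sum_ks_kb_k,\qquad \varphi(y)=-\sum_ks_k\log\sum_{\alpha\in F_k}e^{y_\alpha}\quad(y\in\mathcal Y_F).$$

At $x=\Lambda_F(y)$, the quantity $\langle v(x),z'\rangle+\mathcal L_F\varphi$ equals

$$\Big\langle v(x),z-\sum_ks_kx_k\Big\rangle-\frac12\sum_ks_k\operatorname{tr}\big(\Sigma(x)^T(\operatorname{diag}x_k-x_kx_k^T)\Sigma(x)\big).$$

For $F=\mathcal X$ this is the drift of $\langle z,\log X\rangle$, that is, $\langle z,\tilde L(x)\rangle$. By continuity, the same identity holds on every face.

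Let $\mathcal G$ be the generator of (SED) on $F$. Adding $f\circ\Lambda_F$ to $\varphi$, with $f\in C^2(F)$, gives for $u\in K(F)$

$$\langle u,z'\rangle\le\inf_f\max_F\big(\langle z,\tilde L\rangle+\mathcal Gf\big).$$

By the minimax theorem, the right side is the maximum of $\int\langle z,\tilde L\rangle\,d\mu$ over the laws $\mu$ with $\int\mathcal Gf\,d\mu=0$ for all $f$. These laws are exactly the stationary ones, by Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). Finally, (2.2) gives $\frac d{dt}\langle z,g(y)\rangle=-\langle\dot y,z'\rangle$. □

## 3 EXTINCTION OF STRATEGIES

We now identify the states that survive. Our notion of attraction combines the two kinds of estimate obtained for dominated strategies by Cauvin (2023, Section 4.2): exponential decay and Gaussian concentration.

### 3.1 THE SMALLEST ATTRACTING SET

**Definition 3.1.** A closed set $S\subseteq\mathcal X$ is *exponentially attracting* if there are $m,c,C>0$ such that every orbit, of level $\sigma$, satisfies

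$$\mathbb P\big(\operatorname{dist}(X(s),S)>e^{-ms}\text{ for some }s\ge t\big)\le Ce^{-ct/\sigma^2}\quad\text{for all }t\ge C(1+|Y(0)|).$$

In particular, $X(t)\to S$ almost surely. The factor $\sigma^{-2}$ matters only for $\mathsf B_\infty$, where the level varies. Define the following union of faces:

$$S^*=\bigcup\big\{F(y(1)):\ y\text{ is a fluid path with }y(0)=0\big\}.$$

**Theorem 3.2.**

1. *For every noise class, $S^*$ is nonempty and exponentially attracting.*
2. *If the class is regular, a closed set $S$ is exponentially attracting if and only if $S\supseteq S^*$.*
3. *Suppose that the class is regular and is not $\mathsf B_\infty$. For every relatively open $\mathcal U\subseteq\mathcal X$ that meets $S^*$, and every interior initial condition,*
$$\lim_{t\to\infty}\frac1t\log\ \sup_{\text{orbits}}\mathbb P(X(t)\in\mathcal U)=0.$$

For a nondegenerate model (SED), the supremum is over a single law, and the theorem gives a dichotomy. A point outside $S^*$ has a neighborhood that is occupied with exponentially small probability. Every neighborhood of a point of $S^*$ is occupied with probability $e^{-o(t)}$.

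For $\mathsf B_\infty$, the theorem gives the weakest condition on $v$ alone under which the Gaussian bound holds uniformly over all noise levels.

**Corollary 3.3.** *Let $p$ be a mixed strategy of population $k$, and let $S_p=\{x:\min_{\alpha\in\operatorname{supp}p}x_\alpha=0\}$.*

1. *If $p$ is not the $k$-th component of a point of $S^*$, then $S_p$ is exponentially attracting. For regular classes the converse holds.*
2. *This condition is met if some $p'$ satisfies $\langle v_k(x),p'-p\rangle>0$ for all $x\in S^*$. In particular, it is met if $p$ is strictly dominated for $v$, even iteratively.*
3. *For* (SED), *the closure of every set that is globally variationally aligned for $\tilde L$ contains $S^*$.*

*Proof.* Since $S^*$ is a union of faces, the condition in (1) is equivalent to $S^*\subseteq S_p$. Theorem 3.2 then applies.

For (2), let $y$ be a fluid path from $0$. By scaling, $F(y(t))\subseteq S^*$ for all $t>0$, so $y(1)\in\operatorname{conv}v(S^*)$. Thus $p$ does not maximize $\langle y_k(1),\cdot\rangle$. Iterated dominance follows by induction on the rounds of elimination.

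For (3), global variational alignment of $S$ means that there is a finite set $\mathcal Z$ with two properties. First, $\langle z,\tilde L\rangle<0$ on $\mathcal X$ for all $z\in\mathcal Z$. Second, interior sequences with $\max_{z\in\mathcal Z}\langle z,\log x^n\rangle\to-\infty$ converge to $S$.

By Lemma 2.3, $\langle z,g(y(1))\rangle>0$ for every $z\in\mathcal Z$ and every fluid path from $0$. For $w\in\mathcal Y$, the points $x^n=\Lambda(ny(1)+w)$ satisfy $\log x^n=-ng(y(1))+O(1)$. Hence their limit $\Lambda_{F(y(1))}(w)$ belongs to $\overline S$. Such limits are dense in $F(y(1))$. □

**Remark 3.4.** Corollary 3.3 contains Theorems 4.1.2 and 7.3.2(1) of Cauvin (2023). It also gives a concentration bound of the type of Proposition 4.2.6(a) there, without the assumption of constant individual noise, although our constants are not explicit.

### 3.2 EXAMPLES

Suppose that $v$ is affine, as for exponential learning in two-player games, and let $\operatorname{BR}(x)=F(v(x))$. Let $\Omega$ be the global attractor of the best-response dynamics $\dot\xi\in\operatorname{BR}(\xi)-\xi$. It consists of the points $\xi(0)$, where $\xi:(-\infty,0]\to\mathcal X$ is a solution.

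**Corollary 3.5.** *If $v$ is affine, then for every class $\mathsf B_\sigma$ with $0<\sigma\le\infty$,*

$$S^*=\bigcup_{x\in\Omega}\operatorname{BR}(x).$$

*Proof.* We first show that $K(F)=\{v(x):x\in F,\ \pi_Fv(x)=0\}$. One inclusion holds because $v(F)$ is convex. For the other, take $\Sigma=0$ and let $\Lambda_F(y)\to x$ in the definition of $H_F$. The term $\mathcal L_F\varphi$ tends to zero because $\nabla\varphi$ is bounded and lies in $\mathcal Y_F$.

A fluid path from $0$ therefore satisfies $\dot y(t)=v(x(t))$ for a measurable selection $x(t)\in F(y(t))$. Put $\xi(s)=e^{-s}\int_0^{e^s}x(t)\,dt$. Then $y(t)=t\,v(\xi(\log t))$, and $\xi$ solves the best-response dynamics on $(-\infty,0]$.

Conversely, given such a solution $\xi$, the same formula defines a Lipschitz path from $0$. Its derivative is $v(\xi+\dot\xi)$, with $\xi+\dot\xi\in F(y)$. By (2.2), it is a fluid path. In both directions, $F(y(1))=\operatorname{BR}(\xi(0))$. □

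**Example 3.6 (Extinction without domination).** Take one population and $v(x)=\pi Mx$, with

$$M=\begin{pmatrix}3&0&1\\0&3&1\\2&2&0\end{pmatrix}.$$

The barycenter is a Nash equilibrium, so no mixed strategy is strictly dominated. For $\mathsf B_\sigma$, the path $y\equiv0$ is fluid and $S^*=\mathcal X$. We show that $S^*=\{e_1,e_2\}$ for *every* nondegenerate fixed class.

On the edge $\{1,3\}$ we have $v_1-v_3=1$, so $K=\varnothing$ there. The same holds on $\{2,3\}$. On $\mathcal X$, use $z=0$ and

$$\varphi(y)=-2\log\cosh\frac{y_1-y_2}2+\varepsilon\Big(y_3-\frac{y_1+y_2}2\Big).$$

Write $w=x_1+x_2$ and $\tau=(x_1-x_2)/w$. Let $a>0$ be a lower bound on the variance rate of $Y_1-Y_2$, and let $b=\min(3,a/4)$. Then

$$\mathcal L_{\mathcal X}\varphi\le-3w\tau^2-\tfrac a4(1-\tau^2)+\varepsilon\big(\tfrac32w-1\big)\le-bw+\varepsilon\big(\tfrac32w-1\big).$$

For $\varepsilon=2b/3$ the right side equals $-\varepsilon$, so $K(\mathcal X)=\varnothing$. The same test with $\varepsilon=0$ gives $K(\{1,2\})=\varnothing$.

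Thus $F(y(t))$ is a vertex for almost every $t$. Along a fluid path from $0$, the three vertex velocities give $\max(y_1,y_2)-y_3=t$, and then $|y_1-y_2|=3t$. The rays $tv(e_1)$ and $tv(e_2)$ are both fluid paths, which proves the claim. ♦

## 4 STABILITY OF SETS

We turn to orbits that start near a given set. That set need not be a face: it may be, for instance, a heteroclinic network.

**Definition 4.1.** A nonempty closed set $S\ne\mathcal X$ is *exponentially stable* if there are $m,c,C,r>0$ such that every orbit, of level $\sigma$ and with $d_0=\operatorname{dist}(X(0),S)\le r$, satisfies

$$\mathbb P\big(\operatorname{dist}(X(t),S)\le d_0^{\,m}e^{-mt}\text{ for all }t\ge0\big)\ge1-Cd_0^{\,c/\sigma^2}.$$

It is *fluid-aligned* if it is a union of faces and there is $\kappa>0$ such that

$$\rho_S(y(t))\ge\kappa\big(\rho_S(y(0))+t\big)\tag{4.1}$$

along every fluid path with $\rho_S(y(0))>0$.

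For (SED), the probability estimate extends to boundary initial conditions by continuous dependence on $X(0)$. Exponential stability therefore implies stochastic asymptotic stability.

**Theorem 4.2.** *For every noise class, fluid-aligned sets are exponentially stable. If the class is regular, every exponentially stable set is fluid-aligned.*

**Remark 4.3.** Let $S$ be a face, so that $\rho_S=\min_{\beta\notin S}g_\beta$. By (2.2) and compactness, $S$ is fluid-aligned as soon as

$$u_\beta<u_\alpha\quad\text{for all faces }F\subseteq S,\ u\in K(F),\ \alpha\in F_k,\ \beta\in\mathcal A_k\setminus S_k.$$

Since $K(F)\subseteq\operatorname{conv}v(F)$, this holds when $v_\beta<v_\alpha$ on $S$ for all such $\alpha$ and $\beta$. This recovers Theorem 5.1.5 and Corollary 7.3.3(2)–(3) of Cauvin (2023).

By Lemma 2.3 with $z=e_\beta$, it also holds for (SED) when $\int\tilde L_\beta\,d\mu<0$ for all $\beta\notin S$ and all stationary laws $\mu$ on $S$. This is the familiar invasion-rate condition.

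**Remark 4.4.** Theorem 7.3.2(2) of Cauvin (2023) states that locally variationally aligned sets are stable. This needs an extra hypothesis, because its proof treats $\{\max_z\langle z,\log x\rangle\le-2M\}$ as a neighborhood of $S$.

For a counterexample, take the noiseless replicator dynamics with constant payoffs $(2,0,1)$. The face $\{x_3=0\}$ is variationally aligned, with $z=e_3-e_1$. However, orbits that start near $e_2$ with $x_1\ll x_3$ pass close to $e_3$. Changing the payoffs near $e_3$ makes the alignment merely local and does not restore stability.

## 5 PROOFS OF THEOREM 3.2 AND THEOREM 4.2

We first show that orbits follow fluid paths outside an exponentially unlikely event. We then show that every fluid path can be followed at an arbitrarily small exponential cost.

### 5.1 ORBITS FOLLOW FLUID PATHS

The complement of $K(F)$ is a union of open sets, one for each test. Countably many tests therefore suffice to define all the sets $K(F)$. Enumerate them as $(F^i,z_i,\varphi_i)$, with $H_i=H_{F^i}(z_i,\varphi_i)<\infty$, and let $\psi_i=\langle z_i,\cdot\rangle+\varphi_i$.

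By Itô's formula, (1.1) and the Lipschitz assumptions, there are constants $C_i$, independent of the orbit, with the following property. The drift of $\psi_i(Y)$ is at most $H_i+C_ie^{-r}$ whenever all actions outside $F^i$ have gap at least $r$.

Call a continuous path $Y:[0,T]\to\mathcal Y$ *$n$-typical* if $T\ge n$ and, for all $0\le s\le t\le T$:

- $|Y(t)-Y(s)|\le V(t-s)+2T/n$;
- for $i\le n$ and $r>0$, if all actions outside $F^i$ have gap at least $r$ throughout $[s,t]$, then
$$\psi_i(Y(t))-\psi_i(Y(s))\le(H_i+C_ie^{-r})(t-s)+2T/n.\tag{5.1}$$

**Proposition 5.1.**

1. *For each $n$ there are $c_n,C_n'>0$ such that every orbit of level $\sigma$, with a possibly random initial condition, is $n$-typical on $[0,T]$ with probability at least $1-C_n'e^{-c_nT/\sigma^2}$, for all $T\ge n$.*
2. *Let $Y_n$ be $n$-typical on $[0,T_n]$, and let $y_n(t)=Y_n(T_nt)/T_n$. Along a subsequence, the uniform distance from $y_n$ to the set of fluid paths tends to zero. If $y_n(0)\to0$, a subsequence converges uniformly to a fluid path from $0$.*

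*Proof.* The orbit is $n$-typical if the martingale parts of $Y,\psi_1(Y),\dots,\psi_n(Y)$ stay below $T/n$ in norm. Their quadratic variations are at most a constant times $\sigma^2T$. The exponential martingale inequality gives (1).

For (2), the initial points may be unbounded, so we first truncate the large gaps. Let $R=2V+1$, and define

$$q_n=\pi\big[(g(y_n(0))-R)_+\big],\qquad \hat y_n=y_n+q_n.$$

All gaps of $\hat y_n(0)$ are at most $R$. Along a subsequence, the set $J$ of truncated actions is constant, and $\hat y_n$ converges uniformly to a $V$-Lipschitz path $\hat y$.

Actions in $J$ have gap at least $R-2V=1$ along $\hat y$. Lowering their scores again only increases their own gaps. Hence $F(\hat y(t)-q_n)=F(\hat y(t))$, and $g(y_n)\ge g(\hat y_n)$ for large $n$. Moreover, $q_n=0$ eventually if $y_n(0)\to0$. It therefore suffices to show that $\hat y$ is a fluid path.

Let $t$ be a point of differentiability of $\hat y$, and let $F=F(\hat y(t))$. Excluding countably many $t$, we may assume that there are times $t'\downarrow t$ with $F(\hat y(t'))=F$. For $t'$ close to $t$, the actions outside $F$ have gaps bounded away from zero along $\hat y$ on $[t,t']$. Their gaps along $Y_n$ thus tend to infinity uniformly on $[T_nt,T_nt']$.

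Take $i$ with $F^i=F$. Dividing (5.1) by $T_n$ and passing to the limit gives

$$\langle z_i,\hat y(t')-\hat y(t)\rangle\le H_i(t'-t)+\|\nabla\varphi_i\|_\infty\,|\pi_F(\hat y(t')-\hat y(t))|.$$

The last term vanishes, since $\pi_F\hat y(t')=\pi_F\hat y(t)=0$. Dividing by $t'-t$ and letting $t'\downarrow t$ yields $\dot{\hat y}(t)\in K(F)$. □

### 5.2 FLUID PATHS CAN BE FOLLOWED

**Proposition 5.2.** *Let the class be regular, let $y$ be a fluid path, and let $\varepsilon>0$. There is a level $\sigma$, equal to the level of the class unless the class is $\mathsf B_\infty$, with the following property. For all large $T$ and all $y_0$ with $|y_0-Ty(0)|\le\sqrt T$, some orbit of level $\sigma$ from $y_0$ satisfies*

$$\mathbb P\Big(\sup_{t\le1}|Y(Tt)/T-y(t)|\le\varepsilon\Big)\ge e^{-\varepsilon T/\sigma^2}.$$

The proof has three steps. We realize each sliding velocity by a stationary chain with small jumps. We then concatenate such chains along $y$. Finally, we remove the jumps by a change of measure.

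**Lemma 5.3.** *Let $u\in K(F)$ and $\varepsilon\in(0,1)$. There are a step $h\in(0,1]$, finitely many pairs $(x^i,\Sigma^i)$ with $x^i\in F$ and $\Sigma^i\in\mathfrak S(x^i)$, and a stationary ergodic Markov chain $(I_n,\xi_n)$ with $\xi_n\in\mathcal Y_F$ integrable, such that*

$$Z_n(s)=\xi_n+\pi_F\big[s\,v(x^{I_n})+\Sigma^{I_n}(W(nh+s)-W(nh))\big],\qquad0\le s\le h,$$

*satisfies*

$$|\mathbb Ev(x^{I_0})-u|\le\varepsilon,\qquad \mathbb E|\xi_1-Z_0(h)|\le3\varepsilon h,\qquad \mathbb E\sup_{s\le h}|\Lambda_F(Z_0(s))-x^{I_0}|\le\varepsilon.$$

*Here $(I_n,\xi_n)$ is a function of $W|_{[0,nh]}$ and of auxiliary variables independent of $W$.*

*Proof.* Let $N$ be a standard Gaussian vector in $\mathcal Y_F$, and choose $\delta>0$ with $\delta\,\mathbb E|N|\le\varepsilon/2$. Let $\Phi$ be the set of $1$-Lipschitz functions on $\mathcal Y_F$ that vanish at $0$. It is convex, and compact for locally uniform convergence.

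For $f\in\Phi$, put $\bar f(y)=\mathbb Ef(y+\delta N)$. The derivatives of $\bar f$ of orders one to three are bounded uniformly in $f$. At each point, they depend continuously on $f$.

Let $w$ be a finitely supported probability on pairs $(y^i,\Sigma^i)$, with $x^i=\Lambda_F(y^i)$ and $\Sigma^i\in\mathfrak S(x^i)$. For $|z|\le1$ and $f\in\Phi$, define

$$G(z,f;w)=\Big\langle u-\sum_iw_iv(x^i),z\Big\rangle-\sum_iw_i\,\mathcal L_F\bar f(y^i,\Sigma^i).$$

We have $\inf_wG=\langle u,z\rangle-H_F(z,\bar f)\le0$. By the minimax theorem, there is a single $w$ with $G\le\varepsilon$ for all $(z,f)$. Taking $f=0$, and then $z=0$, we get

$$\Big|\sum_iw_iv(x^i)-u\Big|\le\varepsilon,\qquad\Big|\sum_iw_i\mathcal L_F\bar f(y^i,\Sigma^i)\Big|\le\varepsilon\quad(f\in\Phi).$$

Let $I_0$ have law $w$, and let $\xi_0=y^{I_0}+\delta N$, with $I_0$, $N$ and $W$ independent. Taylor's formula for $\bar f$ gives, uniformly in $f\in\Phi$,

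$$\mathbb Ef(Z_0(h))-\mathbb Ef(\xi_0)=h\sum_iw_i\mathcal L_F\bar f(y^i,\Sigma^i)+O(h^{3/2}).$$

For small $h$, the Kantorovich–Rubinstein theorem provides a Markov kernel that carries the law of $Z_0(h)$ to that of $\xi_0$, with mean displacement at most $2\varepsilon h$.

With probability $1-q$, obtain $\xi_{n+1}$ by applying this kernel to $Z_n(h)$. With probability $q>0$, draw it afresh from the law of $\xi_0$. Then draw $I_{n+1}$ from the conditional law of $I_0$ given $\xi_0=\xi_{n+1}$.

The resulting chain is stationary, and it is ergodic because it regenerates. For small $q$, the fresh draws add at most $\varepsilon h$ to the mean displacement. The last estimate holds for small $h$, since $|\Lambda_F(Z_0(s))-x^{I_0}|\le|Z_0(s)-y^{I_0}|$. □

A *pseudo-orbit* from $y_0$ consists of deterministic times $0=t_0<\dots<t_n=T$, at most one unit apart, and a process

$$R(t)=r_j+(t-t_j)v(x_j)+\Sigma_j(W(t)-W(t_j)),\qquad t_j\le t<t_{j+1}.$$

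Here $r_j\in\mathcal Y$, $x_j\in\mathcal X$ and $\Sigma_j\in\mathfrak S(x_j)$ are functions of $W|_{[0,t_j]}$ and of auxiliary variables independent of $W$. Set $R(0-)=y_0$. The *defect* of $R$ relative to a path $\bar y$ on $[0,T]$ is

$$\mathbb E\Big[\sum_{j<n}|r_j-R(t_j-)|+\sum_{j<n}\int_{t_j}^{t_{j+1}}|\Lambda(R(t))-x_j|\,dt+\sup_{t<T}|R(t)-\bar y(t)|\Big].$$

**Lemma 5.4.** *Let $y$ be a fluid path and $\varepsilon\in(0,1)$. For large $T$ and $|y_0-Ty(0)|\le\sqrt T$, there is a pseudo-orbit from $y_0$ whose defect relative to $\bar y=Ty(\cdot/T)$ is at most $C_0\varepsilon T$. Its matrices $\Sigma_j$ belong to a finite set independent of $T$. The constant $C_0$ depends only on $\mathcal X$, $v$ and the class.*

*Proof.* For almost every $s$, we have $u=\dot y(s)\in K(F)$ with $F=F(y(s))$. For all sufficiently small $\ell>0$, two further properties hold:

- $|y(s+t)-y(s)-tu|\le\varepsilon t$ for $0\le t\le\ell$;
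- $g_\beta(y(s))\ge(2V+5)\ell$ for all $\beta\notin F$.

By Vitali's covering theorem, finitely many disjoint such intervals $[s,s+\ell]\subseteq[0,1]$ have total length at least $1-\varepsilon$.

For each of them, run the chain of Lemma 5.3 for $\lfloor\ell T/h\rfloor$ steps from time $Ts$, using the Brownian increments after that time. Write $I(t)$ for its current index, and set

$$R(t)=Ty(s)+Z_n(t-Ts-nh)+(1-\pi_F)\int_{Ts}^t\big(v(x^{I})\,dt'+\Sigma^{I}dW\big)$$

during step $n$. This has the form required of a pseudo-orbit. Since $\pi_Fy(s)=0$, we have $\pi_FR=Z_n$.

The variables $\sup|Z_n|$ are identically distributed and integrable, so their maximum over $O(T)$ steps has mean $o(T)$. The supremum of the stochastic integral has mean $O(\sqrt T)$ by Doob's inequality. Together with the ergodic theorem and $\pi_Fu=0$, this gives

$$\sup_t|R(t)-Ty(s)-(t-Ts)u|\le\varepsilon\ell T+\zeta_T,\qquad\mathbb E\zeta_T=o(T),\quad\zeta_T\ge0.$$

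In particular, with probability tending to one, $|R-Ty(s)|\le(V+2)\ell T$ throughout the interval. All actions outside $F$ then have gap at least $\ell T$, so that $|\Lambda(R)-\Lambda_F(R)|\le2Ae^{-\ell T}$.

By Lemma 5.3, the internal jumps and the integral term of this interval contribute at most $4\varepsilon\ell T+o(T)$ to the defect. The supremum of $|R-\bar y|$ on the interval has mean at most $2\varepsilon\ell T+o(T)$, and so does the jump that follows it.

The remaining time has length at most $\varepsilon T+O(1)$. Cut it into at most $\varepsilon T+O(1)$ steps. On these, take $r_j=\bar y(t_j)$ and any fixed state $x_j$, with $\Sigma_j=\Sigma(x_j)$ for a fixed class and $\Sigma_j=0$ otherwise. Each such step contributes a bounded amount to the defect. The initial jumps of the chains and the jump from $y_0$ contribute $O(\sqrt T)$. Summing these bounds proves the lemma. □

We will use the standard entropy inequality

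$$\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\operatorname{KL}(\mathbb Q,\mathbb P)}.\tag{5.2}$$

It follows from $\operatorname{KL}(\mathbb Q,\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

**Lemma 5.5.** *Let $\bar y$ be $V$-Lipschitz, and let $R$ be a pseudo-orbit from $y_0$ with defect at most $D$, where $D\ge1$. Suppose that the class is a nondegenerate fixed class of level $\sigma$, or that it is $\mathsf B_\sigma$ with $\sigma<\infty$. Then some orbit from $y_0$ satisfies*

$$\mathbb P\Big(\sup_{t\le T}|Y(t)-\bar y(t)|\le C_1D\Big)\ge\tfrac14e^{-C_1D/\sigma^2}.$$

*The constant $C_1$ depends only on $\mathcal X$, $v$ and the class. For $\mathsf B_\sigma$ it is independent of $\sigma$.*

*Proof.* We construct a controlled process under a probability $\mathbb Q$, and then remove the control by Girsanov's theorem. Below, $C$ denotes constants with the dependence stated for $C_1$.

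*Fixed classes.* Let $f(e)=\sqrt{1+|e|^2}$ and $e=Y-R$. Starting from $y_0$, solve

$$dY=\big[v(\Lambda(Y))-\theta\nabla f(e)\big]dt+\Sigma(\Lambda(Y))\,dW.$$

Write $a=|\nabla f(e)|$ and $b=|\Lambda(R)-x_j|$. Both are bounded, and $\min(|e|,1)\le\sqrt2\,a$. Consequently,

$$|v(\Lambda(Y))-v(x_j)|+|\Sigma(\Lambda(Y))-\Sigma_j|\le C(a+b).$$

The gradient and Hessian of $f$ are bounded. The drift of $f(e)$ is therefore at most $(C-\theta)a^2+Cb$, and its quadratic variation rate is at most $C(a^2+b)$. Its jumps are bounded by those of $R$.

Choose $\theta=C+1$. Itô's formula and Doob's inequality give

$$\mathbb E_{\mathbb Q}\int_0^Ta^2\,dt\le CD,\qquad\mathbb E_{\mathbb Q}\sup_{t<T}|e(t)|\le CD.$$

By nondegeneracy, $\theta\nabla f(e)=\Sigma(\Lambda(Y))\gamma$ with $|\gamma|\le Ca$. Let $\mathbb P$ be the Girsanov measure under which $W-\int\gamma\,dt$ is a Brownian motion. Under $\mathbb P$, the process $Y$ is an orbit, and

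$$\operatorname{KL}(\mathbb Q,\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\int_0^T|\gamma|^2dt\le CD.$$

Markov's inequality and (5.2) conclude this case.

*The class $\mathsf B_\sigma$.* Let $n$ be the number of steps of $R$, and let $\delta=1/n$. Before step $j$, insert a *steering phase*. With $\nu=(Y-r_j)/|Y-r_j|$, solve

$$dY=\big[v(\Lambda(Y))-(V+1)\nu\big]dt+\sigma\nu\,dW_1$$

until $|Y-r_j|\le\delta$. Then perform step $j$ by solving $dY=v(\Lambda(Y))\,dt+\Sigma_j\,dW$ for a duration $t_{j+1}-t_j$.

By the strong Markov property, the Brownian increments used in these steps concatenate into a Brownian motion. We use it to generate $R$. This is consistent, because $(r_j,x_j,\Sigma_j)$ depends only on earlier steps and on the auxiliary variables.

During steering the noise is radial, so Itô's formula has no second-order term:

$$d|Y-r_j|\le-dt+\sigma\,dW_1.$$

If the phase starts at distance $d_j$, its conditional mean duration is at most $d_j$. Its conditional probability of reaching distance $\lambda$ is at most $d_j/\lambda$.

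Let $\epsilon_j$ be the maximal distance between $Y$ and $R$ during step $j$, and let $L$ be the Lipschitz constant of $v$. Both processes have the same noise during this step, so Gronwall's lemma gives

$$\epsilon_j\le e^L\Big(\delta+L\int_{t_j}^{t_{j+1}}|\Lambda(R)-x_j|\,dt\Big).$$

Moreover, $d_j\le\epsilon_{j-1}+|r_j-R(t_j-)|$, with $\epsilon_{-1}=0$. Hence $\mathbb E_{\mathbb Q}\sum_j(\epsilon_j+d_j)\le CD$.

Take $\lambda$ to be a large enough multiple of $D$. With $\mathbb Q$-probability at least $1/2$, the following are all at most $\lambda$: the total steering time, every steering distance, every $\epsilon_j$, and $\sup|R-\bar y|$. On this event, each $t<T$ admits an $s\in[t-\lambda,t]$ with $|Y(t)-R(s)|\le\lambda$. Thus $\sup_{t\le T}|Y(t)-\bar y(t)|\le(V+2)\lambda$.

Finally, remove the steering drift on $[0,T]$ by Girsanov's theorem. This shifts $W_1$ at rate $(V+1)/\sigma$ during steering only, so $\operatorname{KL}(\mathbb Q,\mathbb P)\le CD/\sigma^2$. Under $\mathbb P$, the process is an orbit of $\mathsf B_\sigma$, and (5.2) applies. □

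*Proof of Proposition 5.2.* Apply Lemma 5.4 with a parameter $\varepsilon'\in(0,1)$ such that $C_0C_1\varepsilon'\le\varepsilon/2$. For $\mathsf B_\infty$, choose $\sigma$ to bound the finitely many matrices it uses. Then apply Lemma 5.5 with $D=C_0\varepsilon'T$. The factor $1/4$ is absorbed for large $T$. □

One more estimate allows us to reach a target precisely. It is available for every regular class, since each $\mathsf B_\sigma$ contains a nondegenerate fixed class with constant $\Sigma$.

**Lemma 5.6.** *Consider a nondegenerate fixed class and $\delta\in(0,1]$. There is $q>0$ such that the orbit from $y$ satisfies $\mathbb P(|Y(N)-y'|\le\delta)\ge q^N$ whenever $N\ge1$ is an integer and $|y-y'|\le N$.*

*Proof.* Place $N$ equally spaced targets on the segment from $y$ to $y'$. By the Markov property, it suffices to treat one unit of time with $|y-y'|\le2$. Under a measure $\mathbb Q$ that adds the drift $-\theta(Y-y')$, Itô's formula gives

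$$\mathbb E_{\mathbb Q}|Y(t)-y'|^2\le4e^{-\theta t}+(V^2/\theta+\sigma^2)/\theta.$$

For large $\theta$, this yields $\mathbb Q(|Y(1)-y'|\le\delta)\ge1/2$. The same bound and nondegeneracy control $\operatorname{KL}(\mathbb Q,\mathbb P)$ uniformly in $y$ and $y'$. Apply (5.2). □

### 5.3 CONCLUSION OF THE PROOFS

We will use the following elementary bound, valid for all $a>0$ with $C'$ depending only on $C$:

$$\min\Big(1,\ C\sum_{j\ge0}e^{-2^ja}\Big)\le C'e^{-a}.\tag{5.3}$$

*Proof of Theorem 3.2.* **Part (1).** Proposition 5.1, applied to orbits from $0$, shows that $S^*$ is nonempty. We may assume that $S^*\ne\mathcal X$, and we write $\rho=\rho_{S^*}$.

We claim that, for some $n$, every $n$-typical path with $|Y(0)|\le T/n$ satisfies $\rho(Y(s))\ge T/n$ on $[T/2,T]$. Otherwise, Proposition 5.1(2) would give a fluid path from $0$ with $\rho(y(t))=0$ for some $t\in[1/2,1]$. This is impossible, since $F(y(t))\subseteq S^*$ by scaling.

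Let $t\ge n(1+|Y(0)|)$, and apply the claim with $T=2^jt$ for all $j\ge1$. By Proposition 5.1(1) and (5.3), we have $\rho(Y(s))\ge s/n$ for all $s\ge t$, outside an event of probability $Ce^{-ct/\sigma^2}$. By (1.2), $S^*$ is exponentially attracting with $m=1/(2n)$.

**Part (3).** Choose a fluid path $y$ from $0$ such that $\mathcal U$ meets $F=F(y(1))$. Choose $w\in\mathcal Y_F$ with $\Lambda_F(w)\in\mathcal U$. By (1.1), there is $\delta\in(0,1]$ such that, for all large $T$,

$$|Y-Ty(1)-w|\le\delta\quad\Longrightarrow\quad\Lambda(Y)\in\mathcal U.\tag{5.4}$$

Fix $\varepsilon\in(0,1/4)$, and put $N=\lceil2\varepsilon t\rceil$ and $T=t-N$. For large $t$, Proposition 5.2 provides an orbit with $|Y(T)-Ty(1)-w|\le N$ on an event of probability at least $e^{-\varepsilon T/\sigma^2}$. Continuing this orbit as in Lemma 5.6 gives

$$\mathbb P(X(t)\in\mathcal U)\ge e^{-\varepsilon T/\sigma^2}q^N.$$

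Since $q$ does not depend on $\varepsilon$, part (3) follows.

**Part (2).** Sufficiency follows from (1). If $S\not\supseteq S^*$, choose an open set $\mathcal U$ that meets $S^*$ and lies at a positive distance from $S$. Except for $\mathsf B_\infty$, part (3) shows that $S$ is not exponentially attracting.

For $\mathsf B_\infty$, take $y$, $w$ and $\delta$ as in (5.4). Given $\varepsilon>0$, take the level $\sigma$ and the orbit of Proposition 5.2. After time $T$, use the radial noise $\sigma\nu\,dW_1$ centered at $Ty(1)+w$, with no added drift, until the distance to this point is at most $\delta$.

That distance is dominated by a Brownian motion with drift $V$ and variance rate $\sigma^2$. From an initial distance $d'$, it reaches $\delta$ with probability at least $e^{-2Vd'/\sigma^2}$. Therefore

$$\mathbb P(X(s)\in\mathcal U\text{ for some }s\ge T)\ge\exp\Big(-\frac{\varepsilon T+2V(\varepsilon T+|w|)}{\sigma^2}\Big).$$

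For $(1+2V)\varepsilon<c$ and large $T$, this contradicts Definition 3.1. □

*Proof of Theorem 4.2.* **Sufficiency.** Write $\rho=\rho_S$, and assume without loss of generality that $\kappa\le1$. Let $\lambda=8/\kappa$ and $\delta=\kappa/(8\lambda)$. By Proposition 5.1(2), there is an $n$ such that every $n$-typical path on $[0,T]$ lies within $\delta T$ of a fluid path on $[0,T]$.

Let $r_0=\rho(Y(0))$. By (1.2), $r_0$ is large when $d_0$ is small. Put

$$r_j=4^jr_0,\qquad T_j=\lambda r_j,\qquad t_j=\sum_{i<j}T_i.$$

By Proposition 5.1(1) and (5.3), the orbit is $n$-typical on all the blocks $[t_j,t_{j+1}]$, outside an event of probability $Ce^{-cr_0/\sigma^2}$. We work outside that event.

Suppose that $\rho(Y(t_j))\ge r_j$. On block $j$, the orbit is within $\kappa r_j/8$ of a fluid path, whose initial value of $\rho$ is at least $3r_j/4$. By (4.1),

$$\rho(Y(t_j+s))\ge\kappa\big(\tfrac34r_j+s\big)-\tfrac14\kappa r_j\ge\tfrac\kappa2(r_j+s),\qquad0\le s\le T_j.$$

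At $s=T_j$ the right side is at least $4r_j$, so the induction continues. Since $r_j\ge(r_0+t_j/\lambda)/2$, we obtain

$$\rho(Y(t))\ge\frac{\kappa}{4\lambda}(r_0+t)\quad\text{for all }t\ge0.$$

By (1.2), this gives Definition 4.1 with $m=\kappa/(8\lambda)$. For the probability bound, note that $e^{-r_0}\le Ad_0\le\sqrt{d_0}$ when $d_0\le A^{-2}$.

**Necessity.** We first show that $S$ is a union of faces. Suppose that $S$ contains a point $\Lambda_F(w)$ of the relative interior of a face $F$, but does not contain $F$. Since $S$ is closed, it misses some point $\Lambda_F(w')$.

Choose $y^*$ with $F(y^*)=F$, and start an orbit from $Ty^*+w$. Then $d_0\to0$ as $T\to\infty$. By Lemma 5.6, at a fixed time and a fixed noise level, the score is close to $Ty^*+w'$ with a probability bounded below independently of $T$. On that event, the state is at a distance from $S$ that is bounded away from zero for large $T$. This contradicts exponential stability.

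Now let $y$ be a fluid path on $[0,1]$ with $r=\rho_S(y(0))>0$. Start from $Y(0)=Ty(0)$, so that $d_0\le2Ae^{-rT}$. Choose $\varepsilon<cr$, where $c$ is the constant of Definition 4.1, and take the orbit of Proposition 5.2.

This orbit follows $y$ with probability at least $e^{-\varepsilon T/\sigma^2}$. It violates the stability estimate with probability $O(e^{-crT/\sigma^2})$. For large $T$, some trajectory therefore both follows $y$ and satisfies the estimate. By (1.2),

$$\rho_S(y(t))+2\varepsilon\ge m(r+t)-O(1/T),\qquad0\le t\le1.$$

Let $T\to\infty$ and then $\varepsilon\to0$. This proves (4.1) with $\kappa=m$, and scaling extends it to fluid paths on any interval. □

## 6 PERSPECTIVES

Our criteria concern exponential attraction and stability. A point of $S^*$ is approached with probability $e^{-o(t)}$, and this probability may still tend to zero. Deciding almost sure extinction inside $S^*$ would require a finer analysis of how orbits choose among fluid paths.

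For a fixed degenerate noise we have proved sufficiency only. The lower bounds for the classes $\mathsf B_\sigma$ use noise that depends on the past, and we do not know whether state-dependent Lipschitz noise would be enough there. Finally, Definition 2.2 involves infinitely many tests. It would be useful to find classes of games, beyond the affine case of Corollary 3.5, in which the sets $K(F)$ have a finite description.
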